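\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\sys}{\textsc{CoBRA}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\para}[1]{\vspace{3pt}\noindent\textbf{#1}}

\begin{document}
\title{A Counting Proof of CoBRA's Security Theorem,\\ with Corrected Strong-Chain Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CoBRA, due to Avarikioti, Kokoris Kogias, Neiheiser and Stefo, is a finalization layer for quorum-based Proof-of-Stake protocols with $3f+1$ validators of stake $D$ each. Its main theorem asserts total order and certifiability, under synchrony and its authors' payoff model, when at most $f$ validators are Byzantine and at most $2f$ are Byzantine or rational. The original proof bounds the profit of a fork separately for each of three finalization rules. We replace these arguments by one double count. It shows that a fork among accepted blocks exposes some number $e>f$ of equivocators and double-spends at most $(e-f)D$ coins.

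The proof covers the stake-bounded rule unchanged. It covers the two strong-chain rules, and larger caps than theirs, under three conditions: commit votes are exclusive and slashable, the strength of a block ignores signatures on its ancestors, and the strongest chain rule waits twice as long. We show that the theorem fails if either of the last two corrections is dropped. For the same rules, our bound also gives recovery and client reimbursement against $2f$ Byzantine validators, with a Dolev--Strong exchange in place of CoBRA's set agreement.
\end{abstract}

\begin{table*}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
\textbf{Rule} & \textbf{Cap in \cite{cobra}} & \textbf{Cap covered here} & \textbf{Wait} & \textbf{Conditions}\\
\midrule
Stake-bounded & $D$ & $D$ & $\Delta^*$ & --\\
Strong chain & $fD/(f-i)$ if $i>f/4$, else $D$ & $(i+1)D$; unlimited if $i=f$ & $\Delta^*$ & (X), corrected strength\\
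Strongest chain & as above; unlimited if $i>(f+1)/2$ & $(i+1)D$; unlimited if $i\ge f/2$ & $2\Delta^*$ & (X), corrected strength\\
\bottomrule
\end{tabular}
\caption{Volume that can be finalized without waiting, given $2f+1+i$ signers. Condition (X) says that commit votes are exclusive and slashable. In \cite{cobra} the wait is $\Delta^*$ for all three rules.}
\label{tab}
\end{table*}

\section{Introduction}
A quorum-based State Machine Replication (SMR) protocol with $3f+1$ validators is safe because any two quorums share $f+1$ members, one of whom is honest. In a Proof-of-Stake system that member may instead be rational, and sign both sides of a fork when the proceeds exceed its deposit. \sys{}~\cite{cobra} deters this by capping the value that a validator finalizes before news of a fork could reach it. The cap grows with the number of signatures observed.

The security of this design turns on one question: how does the value of a fork compare with the stake of the rational validators it needs? We answer it by counting the signatures on all branches at once.

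\subsection{Related Work}
\para{Rational and hybrid fault models.}
The analysis of \sys{} \cite[Appendix~D]{cobra} has sixteen lemmas. Its core, Lemmas~2, 4, 5 and~6 there, treats the three rules in turn. It is written for exactly $f+1$ correct validators, and it maximizes a validator's share over the ways of dividing them among branches, using calculus and nested cases. We know of no other proof covering all three rules. VIPER~\cite{viper} keeps the setting, measures net rather than gross volume, and bounds a fork through its number of branches. Avarikioti, Sofikitis and Stefo~\cite{exist} dispense with honest validators by letting clients communicate.

\para{Counting branches.}
Our count descends from the bound on the number of branches in Zeno~\cite{zeno} and ZLB~\cite{zlb}. SNARE~\cite{snare} uses a related covering argument. What we add is to keep the surplus signatures in the count, so that one inequality controls the number of branches, their caps and the stake lost. Measuring a block by the signatures on it and its descendants is due to Xiang et al.~\cite{sft}.

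\para{Accountability and recovery.}
ZLB and STAKESURE~\cite{stakesure} compensate victims from deposits. Lewis-Pye and Roughgarden~\cite{lr} bound rollback by $2\Delta^*$ and give the view-based recovery that \sys{} adapts. Orcaella~\cite{orca} recovers by exchanging votes through synchronous broadcast. We do likewise, using the method of Dolev and Strong~\cite{ds}.

\subsection{Our Contributions}
We work with the synchronous network and payoff model of~\cite{cobra}, made precise in Section~\ref{sec:prelim}. The proofs use no outside results.

\begin{itemize}[nosep,leftmargin=*]
\item \emph{The main theorem.} For the rules and conditions of Table~\ref{tab}, we prove total order and certifiability \cite[Theorems~D.1, D.2]{cobra} with any $f^*\le f$ Byzantine and $k\le 2f-f^*$ rational validators. The case analysis becomes one inequality (Lemma~\ref{lem:count}). It handles any tree of branches and any division of the proceeds.
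\item \emph{Two necessary corrections.} We do not prove the theorem for the strong-chain rules as printed, because it is false for them (Theorem~\ref{thm:attack}). The same attack shows that, with wait $\Delta^*$ and $i<f$, the cap $(i+1)D$ cannot be raised.
\item \emph{Recovery.} For the same rules we obtain economic restitution \cite[Theorem~D.3]{cobra} against $2f$ Byzantine validators. Here we also simplify the protocol, whose set agreement no longer needs leaders, views or locks.
\end{itemize}
We retain several ideas of~\cite{cobra}: the $2\Delta^*$ timing argument (also in~\cite{lr}), the exhaustion of the bribing budget, the visibility of recorded finality votes, and the form of the recovery certificate.

\section{Preliminaries}\label{sec:prelim}
\subsection{Model and Assumptions}
\para{Validators.}
There is a static set of $n=3f+1$ validators, $f\ge1$, each staking $D$ coins. Of these, $f^*$ are Byzantine, $k$ are rational and the rest are correct. Byzantine and rational validators are \emph{faulty}. Throughout, $f^*+k\le2f$, so any $2f+1$ validators include a correct one. Signatures are unforgeable. Clients act only on certificates shown to them.

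\para{Network.}
Messages arrive within a known time $\Delta^*$, and local clocks measure elapsed time correctly. At each instant a validator processes incoming messages before acting.

\para{Blocks.}
Blocks form a tree rooted at genesis. We write $b\preceq b'$ if $b'$ equals or descends from $b$. Incomparable blocks \emph{conflict}. A \emph{chain} is a path from genesis. The value $\val(b)$ is the total amount transferred by $b$, including fees and payouts, and $\val$ extends additively to sets of blocks. Correct validators sign or append a block only after reading and validating it, so their chains overdraw no account. Every vote carries the chain to which it refers.

\para{Underlying protocol.}
The protocol $\Pi$ is \emph{$(3f+1,f)$-resilient}: it is safe and live in partial synchrony with $f$ Byzantine validators, for a delay bound that the network eventually meets. It is \emph{$(2f+1)$-committable}: a validator commits $b$ exactly when it sees a certificate $QC(b)$ of at least $2f+1$ \emph{commit votes}. A correct proposer includes all valid pending transactions known to it.

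\subsection{Definitions and Properties}
\begin{definition}
\textbf{Total order} holds if blocks finalized by correct validators never conflict, and every transaction that they all know and that remains valid is eventually finalized by all of them.
\end{definition}

\begin{definition}
\textbf{Certifiability} holds if clients accept only blocks finalized by some correct validator, and the correct validators eventually hold a proof that clients accept for each transaction they have all finalized.
\end{definition}

\begin{definition}
\textbf{Economic restitution} with parameter $\Delta_R$ holds if, within $\Delta_R$ of clients accepting conflicting blocks, all correct validators hold a verifiable certificate for one common state in which: (i) the validators that voted to finalize both sides have lost their stake; (ii) every accepted payment is credited in full; and (iii) no coins have been minted.
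\end{definition}

\subsection{SMR Game and Utilities}
The \emph{double-spent value} of an execution is
\[
V=\min_{L}\ \val(\{\text{blocks accepted by clients}\}\setminus L),
\]
where $L$ ranges over chains. As in~\cite{cobra}, one ledger is exempt, because its payments are made with coins that the payers own. Recovery executes all branches, so the unfunded amount is at most $V$ (see the proof of Theorem~\ref{thm:rec}).

A rational validator may \emph{abstain}, by holding back incoming or outgoing messages, possibly forever. If it resumes the protocol, it first releases them. Any other deviation counts as \emph{forking}. We use the following properties of the utilities in \cite[Section~2.1 and Appendix~D]{cobra}.
\begin{enumerate}[nosep,leftmargin=*,label=(U\arabic*)]
\item A rational validator deviates during an interval only if its utility over that interval is positive. (Following the protocol yields at least $0$, and a deviation must yield strictly more.)
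\item The forkers divide at most $V$ coins into nonnegative shares. A forker's utility is at most its share, less $D$ if it loses its stake.
\item Any other validator's utility consists of rewards and bribes. Bribes are whole numbers of coins, drawn from a finite budget that only participation rewards replenish.
\end{enumerate}
Equal shares, assumed in~\cite{cobra}, are not needed. Indivisible coins and the release of withheld messages are conventions that we make explicit. The first lets a budget run out, and the second lets us invoke the liveness of $\Pi$.

\section{\sys: Finalization Rule}
\subsection{Finality Gadget}
\para{Ledgers.}
A validator appends certified blocks to its ledger in chain order. It forwards every certificate and finality vote it sees, including votes inside blocks it signs. On holding certificates for two conflicting blocks it \emph{halts}: it appends, signs and finalizes no further blocks. By forwarding, all correct validators halt within $\Delta^*$ of the first.

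\para{Validator confirmation.}
A rule consists of a wait $W$ and a cap function $C\ge0$. A block in $p$'s ledger is \emph{old} if $p$ appended it at least $W$ ago, and \emph{recent} otherwise. The \emph{signers} of $b$ at $p$ are the validators appearing in $QC(b')$ for some $b'\succeq b$ in $p$'s ledger. If there are $2f+1+i$ of them, $b$ has \emph{strength} $i$. Working in chain order, $p$ finalizes a block $b$ of strength $i$ as soon as
\begin{equation}\label{eq:rule}
\val(\{b'\preceq b: b'\text{ is recent}\})\le C(i).
\end{equation}
In particular, old blocks are finalized. On finalizing $b$, $p$ broadcasts a \emph{finality vote} for it, which $\Pi$ treats as a transaction.

\para{Client confirmation.}
A set of messages \emph{backs} $b$ if it contains finality votes of $2f+1$ validators for blocks $\succeq b$. One of these validators is correct, so \emph{every backed block has been finalized by a correct validator}. A \emph{finality certificate} for $b$ is a set of votes backing $b$, each recorded in a certified block. Clients accept $b$ exactly when shown one.

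Let $M_0$ be the set of quorum certificates and finality votes that correct validators see up to the time they halt, if they do. Every certified block was read by a correct validator that had not halted. Hence \emph{$M_0$ backs every block that a client ever accepts}.

\subsection{Rewards and Penalties}
\para{Slashing.}
Two finality votes for conflicting blocks \emph{convict} their author, who forfeits its stake. A validator that does not fork is never convicted.

\para{Withdrawal.}
Once a block $r$ records a validator's request to withdraw, its votes on blocks strictly extending $r$ are void and are ignored. A correct validator signs a block releasing the stake only after $r$ has been in its ledger for more than $2\Delta^*$. As the validator set is static, withdrawal concerns us only as an escape route for attackers.

\para{Rewards.}
Rewards are computed from the ledger, over disjoint windows of rounds. A window pays only if the ledger contains proposals of $2f+1$ distinct validators in it. Payments come from the fees of finalized blocks, meaning blocks whose finality certificates the ledger records, and each fee is paid out once. We need nothing else about the scheme.

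\subsection{Finalization with Strong Chains}
When the cap depends on commit votes, we require:
\begin{itemize}[nosep,leftmargin=2em]
\item[(X)] A validator running $\Pi$ never casts commit votes for conflicting blocks, and two such votes also convict their author.
\end{itemize}
The original analysis relies on this too \cite[Lemmas~3, 5, 8]{cobra}, and it is explicit in~\cite{viper,exist}. Any $\Pi$ can be made to satisfy it by one round of post-votes~\cite{oflex}. Each validator signs a block output by $\Pi$ if it extends all blocks it has so signed, and these signatures serve as commit votes. With at most $f$ faults $\Pi$ outputs a single chain, so safety and liveness are preserved.

\begin{definition}\label{def:adm}
A rule is \textbf{admissible} in each of these cases:
\begin{enumerate}[nosep,label=(\alph*)]
\item $W=\Delta^*$ and $C\equiv D$;
\item (X) holds, $W=\Delta^*$, and $C(i)\le(i+1)D$ for $i<f$;
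\item (X) holds, $W=2\Delta^*$, and $C(i)\le(i+1)D$ for $i<f/2$.
\end{enumerate}
\end{definition}
Case (a) is the stake-bounded rule. For $i<f$ we have $\frac{f}{f-i}=1+\frac{i}{f-i}\le1+i$. So (b) includes the cap of the strong chain rule, and (c) includes the cap of the strongest chain rule.

\section{Impossibility Results}
The printed rules differ from ours in two ways. They always use $W=\Delta^*$, and they compute strength from all recent blocks, ancestors included. Each admits an attack. This section is not used in the security proof.

\begin{theorem}\label{thm:attack}
Let $\Pi$ be PBFT~\cite{pbft}, with or without post-votes, with a Byzantine primary. Let $\Delta^*$ be large compared with the least message delay. Then $f$ Byzantine and $k$ rational validators, the latter owning $x$ liquid coins, can double-spend $x$ coins if either:
\begin{enumerate}[nosep,label=(\roman*)]
\item $W=\Delta^*$, $k=i+1$ and $x\le C(i)$ for some $0\le i<f$; or
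\item strength counts recent ancestors, $C(f)=\infty$ and $k=f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z$ be the coalition, and split the correct validators into sets $A$ and $B$. During the fork, messages between $A$ and $B$ take exactly $\Delta^*$. All other messages are fast, and the commit votes for a block arrive together. Blocks $b$ and $b'$ are siblings that pay the same $x$ coins to different clients.

(i) Take $|A|=f-i$ and $|B|=f$. Just after time $0$, the $2f+1$ validators of $A\cup Z$ certify $b$. Just after $\Delta^*/2$, the $2f+1+i$ validators of $B\cup Z$ certify $b'$. It has strength $i$, so $B$ finalizes it at once. Then $B\cup Z$ records its finality certificate, before $B$ hears from $A$ at time $\Delta^*$. Meanwhile $A$ hears nothing from $B$ before $3\Delta^*/2$. Just after $\Delta^*$, block $b$ is old at $A$ and hence finalized, and $A\cup Z$ records its finality certificate. Both clients accept.

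(ii) Take $A$ and $B$ nonempty. All validators certify an empty block. Immediately afterwards, $A\cup Z$ and $B\cup Z$ certify its children $b$ and $b'$. Both inherit strength $f$, so both are finalized and obtain finality certificates before $A$ and $B$ hear from each other.
\end{proof}

The rational validators lose $kD$, so forking has positive utility when $x>kD$. By (i), the cap in Definition~\ref{def:adm}(b) is the largest that prevents this. For $f\ge4$ the printed strongest chain rule has $C(f-1)=\infty$, so $x$ may even exceed the total stake. Attack (i) resembles the lower bound of Shrestha et al.~\cite{opt}, by which the latencies of an optimistic and a synchronous commit rule must add up to at least twice the delay bound.

\section{\sys: Recovery Mechanism}\label{sec:rec}
\subsection{Set Agreement}
An \emph{item} is a valid quorum certificate or finality vote. A validator $p$ that halts at time $t_p$ runs the following Dolev--Strong exchange. Messages of the exchange that arrive earlier are processed at $t_p$.
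\begin{enumerate}[nosep,leftmargin=*]
\item At $t_p$, it \emph{adopts} each item it has seen, countersigns it and broadcasts it.
\item If by time $t_p+2j\Delta^*$, where $1\le j\le2f+1$, it receives an item it has not adopted bearing $j$ distinct countersignatures, it adopts the item and broadcasts it with its own countersignature added.
\item At $t_p+(4f+2)\Delta^*$, it outputs the set $M$ of adopted items.
\end{enumerate}

\subsection{Execution and Reimbursement}
Starting from the genesis balances, $p$ applies each distinct transfer in the blocks backed by $M$, allowing overdrafts. The order is irrelevant. It confiscates the locked stakes of all validators convicted by $M$, uses them to raise negative balances to zero, and burns the remainder.

\subsection{New Genesis}
Finally $p$ signs and broadcasts the resulting state. A \emph{state certificate} consists of evidence convicting $f+1$ validators and signatures on the state by $f+1$ others.

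\section{Security Guarantees}
Throughout this section the rule is admissible. Only Lemmas~\ref{lem:nofork} and~\ref{lem:live} use rationality.

\subsection{Lemmas for Safety}
\begin{lemma}\label{lem:time}
Let a correct validator $p$ append $b$ at time $t$.
\begin{enumerate}[nosep,label=(\roman*)]
\item If a correct validator appends $b'$ at time $t'\ge t$ and has not halted by $t'+\Delta^*$, then $b$ and $b'$ do not conflict.
\item If $p$ has not halted by $t+2\Delta^*$, then no correct validator ever appends a block conflicting with $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every correct validator holds $QC(b)$ by $t+\Delta^*$. This gives (i). It also shows that a correct validator can append a conflicting block only by time $t+\Delta^*$. In that case $p$ holds both certificates by $t+2\Delta^*$, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:lock}
Let $b$ and $b'$ be conflicting blocks in correct ledgers. If a validator has a non-void vote on a block $\succeq b$, then no certified block releases its stake.
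\end{lemma}
\begin{proof}
Otherwise a correct signer of the releasing block held the request block $r$ for $2\Delta^*$ without halting. By Lemma~\ref{lem:time}(ii), $r$ conflicts with neither $b$ nor $b'$. Every block $\succeq b$ conflicts with $b'$, so $r$ is a strict ancestor of $b$. The vote is then void.
\end{proof}

The next inequality replaces the case analysis of~\cite{cobra}. Beyond the first $f$ equivocators, every extra branch and every surplus signature costs one more.

\begin{lemma}\label{lem:count}
Let $X_0,\dots,X_s$ be sets of validators, with $s\ge1$ and $|X_j|=2f+1+i_j$. Suppose that exactly $e\le2f$ validators lie in more than one of them. Then
\[
s+i_0+i_1+\dots+i_s\le e-f.
\]
\end{lemma}
\begin{proof}
These $e$ validators lie in at most $s+1$ sets each, and the others in at most one. Therefore
\begin{align*}
(s+1)(2f+1)+\textstyle\sum_j i_j&\le n+se\\
&\le 3f+1+e+2f(s-1),
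\end{align*}
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:fork}
Let $M\supseteq M_0$ be a set of certificates and finality votes, and let $T$ be the set of blocks it backs. Suppose that $T$ contains conflicting blocks. Then $M$ convicts a set $E$ of $e>f$ validators whose stakes are never released, and some chain $L$ finalized by a correct validator satisfies
\[
\val(T\setminus L)\le(e-f)D.
\]
\end{lemma}
\begin{proof}
Every block of $T$ was finalized by a correct validator. So all correct validators halt, and $T$ is a finite tree. Its leaves $\ell_0,\dots,\ell_s$, with $s\ge1$, conflict pairwise. For each $j$, fix a correct validator that finalized $\ell_j$, and consider the moment it did so. The chain ending at $\ell_j$ then consisted of a set $O_j$ of old blocks and a set $R_j$ of recent blocks.

\emph{The equivocators.} In case (a) of Definition~\ref{def:adm}, let $X_j$ be $2f+1$ validators whose votes in $M$ back $\ell_j$, and put $i_j=0$. In cases (b) and (c), let $X_j$ be the signers of $\ell_j$ at the chosen moment, and $i_j$ its strength. In all cases $\val(R_j)\le C(i_j)$ by~\eqref{eq:rule}, and each member of $X_j$ has a vote in $M$ on a block $\succeq\ell_j$.

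Let $E$ be the set of validators lying in more than one $X_j$. They are convicted by $M$, hence faulty, so $e=|E|\le2f$. By Lemma~\ref{lem:lock} their stakes are never released. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:count}
s+i_0+\dots+i_s\le e-f\le f.
\end{equation}
In particular $e>f$.

\emph{The chain.} We number the leaves so that $\ell_0$ extends all blocks of $O=\bigcup_jO_j$, and $C(i_j)\le(1+i_j)D$ for $j\ge1$.
\begin{itemize}[nosep,leftmargin=*]
\item If $W=\Delta^*$, no two blocks of $O$ conflict, by Lemma~\ref{lem:time}(i). Let $\ell_0$ be a leaf extending them all. By~\eqref{eq:count}, every $i_j<f$.
\item If $W=2\Delta^*$, every leaf extends all blocks of $O$, by Lemma~\ref{lem:time}(ii). Let $\ell_0$ be a leaf of greatest strength. By~\eqref{eq:count}, $2i_j\le i_0+i_j<f$ for $j\ge1$.
\end{itemize}
In both cases admissibility gives the bound on $C(i_j)$. Let $L$ be the chain ending at $\ell_0$. Then $T\setminus L\subseteq R_1\cup\dots\cup R_s$, so by~\eqref{eq:count}
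\[
\val(T\setminus L)\le\sum_{j=1}^s(1+i_j)D\le(e-f)D.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nofork}
Let $f^*\le f$. Then no rational validator forks, no non-Byzantine validator halts, and the correct ledgers are prefixes of one chain.
\end{lemma}
\begin{proof}
Suppose that a rational validator forks. By (U1) and (U2), $V>0$, so clients accept conflicting blocks. Lemma~\ref{lem:fork} with $M=M_0$ gives $V\le(e-f)D$. The set $E$ has $m\ge e-f\ge1$ rational members, each of whom forks and loses its stake. Their utilities sum to at most $V-mD\le0$. So one of them has utility at most $0$, contrary to (U1).

Rational validators therefore only hold back messages, which to $\Pi$ is the same as network delay. Until a non-Byzantine validator halts, every finite prefix of the run is thus a prefix of a partially synchronous execution of $\Pi$ with at most $f$ faults. By the safety of $\Pi$, non-Byzantine validators never see conflicting certificates.
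\end{proof}

\subsection{Lemma for Liveness}
Let $f^*\le f$, and let the chain $\Lambda$ be the union of the correct ledgers. Each block of $\Lambda$ reaches every correct validator and becomes old there, so all of them finalize it.

\begin{lemma}\label{lem:live}
Let $tx$ be a transaction that lies in $\Lambda$, or that all correct validators know and that remains valid. Then $\Lambda$ contains $tx$ and records a finality certificate for its block.
\end{lemma}
\begin{proof}
Suppose not. We first show that only finitely many rewards are paid. If $tx\notin\Lambda$, then $\Lambda$ has only finitely many blocks with correct proposers, and every paying window needs one. If $tx$ lies in $b\in\Lambda$, then $\Lambda$ records no finality certificate for a block $\succeq b$, since that would be one for $b$. Only the fees of the finitely many ancestors of $b$ can then be paid out.

By (U3), only finitely many bribes are paid as well. So from some time $\tau$ onwards every rational validator earns $0$. By (U1), applied to $[\tau,\infty)$, they all follow the protocol from $\tau$ onwards. The run is therefore a partially synchronous execution of $\Pi$ with at most $f$ faults. By the liveness of $\Pi$, $tx$ lies in some $b\in\Lambda$. The at least $2f+1$ non-Byzantine validators finalize $b$ and broadcast their finality votes. By liveness again, $\Lambda$ records these votes, a contradiction.
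\end{proof}

\subsection{Lemma for Recovery}
\begin{lemma}\label{lem:ds}
If the correct validators halt, they all output the same set $M$, and $M\supseteq M_0$.
\end{lemma}
\begin{proof}
Let $p$ be the first correct validator to adopt a given item, and let $j$ be the number of countersignatures it saw, with $j=0$ in Step~1. These all come from faulty validators, so $j\le2f$. Every correct $q$ receives the item with $j+1$ countersignatures by time
\[
t_p+(2j+1)\Delta^*\le t_q+2(j+1)\Delta^*,
\]
and so adopts it. Every item of $M_0$ is adopted by some correct validator in Step~1.
\end{proof}

\subsection{Final Theorems}
\begin{theorem}\label{thm:main}
Let $\Pi$ be $(3f+1,f)$-resilient and $(2f+1)$-committable. Under synchrony and (U1)--(U3), the composition of $\Pi$ and \sys{} with any admissible rule satisfies total order and certifiability whenever $f^*\le f$ and $k\le2f-f^*$.
\end{theorem}
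\begin{proof}
By Lemma~\ref{lem:nofork}, the correct validators finalize exactly the blocks of the chain $\Lambda$. By Lemma~\ref{lem:live}, $\Lambda$ contains every transaction that they all know and that remains valid. This is total order. An accepted block is backed, and so was finalized by a correct validator. By Lemma~\ref{lem:live}, the correct validators eventually hold a finality certificate for the block of each finalized transaction. This is certifiability.
\end{proof}

\begin{theorem}\label{thm:rec}
Let $\Pi$ be as above. Under synchrony, with any admissible rule and the recovery of Section~\ref{sec:rec}, economic restitution holds with $\Delta_R=(4f+4)\Delta^*$ whenever fewer than $2n/3$ validators are Byzantine and the rest are correct.
\end{theorem}
\begin{proof}
Fewer than $2n/3$ means at most $2f$. Suppose that conflicting blocks are accepted by time $t$. Both lie in correct ledgers, so all correct validators halt by $t+\Delta^*$. By Lemma~\ref{lem:ds}, they output the same $M\supseteq M_0$ by $t+(4f+3)\Delta^*$ and compute the same state. The set $T$ backed by $M$ contains every block that is ever accepted. Take $E$ and $L$ from Lemma~\ref{lem:fork}.

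\emph{Reimbursement and conservation.} The transfers of $L$ overdraw no account. Each further transfer increases the total overdraft by at most its amount. The total overdraft is thus at most $\val(T\setminus L)\le(e-f)D$, which the $eD$ coins staked by $E$ cover. So all accepted payments are credited without minting.

\emph{Accountability.} A validator appearing in finality certificates for two conflicting blocks is convicted by $M_0$. Its stake is still locked by Lemma~\ref{lem:lock}, and is confiscated.

\emph{Certificate.} After a further $\Delta^*$, every correct validator holds $f+1$ correct signatures on the state and the evidence against $E$. Conversely, once $f+1$ validators are convicted, at most $f-1$ others are faulty. Every state certificate therefore bears a correct signature, and so certifies this state.
\end{proof}

\section{Limitations and Extensions}
\para{Payoffs.}
Theorem~\ref{thm:main} inherits the limits of the original utility model. Forkers are paid only from double-spent value, and an advance payment cannot bind a validator to abstain later. Richer forms of bribery are studied in~\cite{exist}. Lemma~\ref{lem:fork} and Theorem~\ref{thm:rec} do not depend on payoffs.

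\para{Cost of the corrections.}
Doubling the wait also doubles the period over which the cap applies. A system that keeps the wait $\Delta^*$ can use the cap $(i+1)D$ instead. At $5/6$ participation this is about $fD/2$, against about $2D$ for the original strong chain rule.

\para{Cost of recovery.}
Our exchange matches the $O(f\Delta^*)$ worst-case time of~\cite{cobra}, but it never stops early. We have not optimized its communication.

\end{document}
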